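# The Computational Price of Regularity in Modeling Consumer Choice

Claude

*Autonomous unpublished manuscript*

**Abstract.** A central aim of nonparametric choice modeling is to find hypotheses that are expressive and can still be checked against sales data efficiently. The marginal distribution model (MDM) can be checked in polynomial time, but it does not contain the random utility model (RUM). Both obey regularity: enlarging an assortment never raises the sales of a product already in it. This paper asks whether some regular hypothesis can be as expressive as RUM and as tractable as MDM. We show that every regular hypothesis that accommodates two equally frequent customer types is NP-hard to verify. Under any such hypothesis it is also NP-hard to tell whether a product's worst-case sales in a new assortment are 0 or 1. We then determine the complexity of regularity itself. Deciding whether pairwise choice probabilities on $n$ products extend to a regular model is EXP-complete and takes time $2^{\Theta(n)}$, with no unproved assumption. The extendable probabilities form a polytope with $2^{2^{\Theta(n)}}$ facets, and estimating the distance to it with inverse polynomial accuracy is PSPACE-complete.

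## 1. Introduction

Firms observe choices from a few assortments and must predict choices from many others. A choice model hypothesis connects the two. If it is too narrow it rejects the data, and if it is too broad it may be impossible to compute with.

The multinomial logit model is easy to work with but restrictive. RUM allows any distribution over rankings of the products, and verifying that data are consistent with it is NP-complete. Ruan, Li, Murthy and Natarajan (2022) show that MDM offers a compromise, since consistency with it is decided by a linear program of polynomial size. They also show that MDM misses some RUM choice probabilities. It is natural to look for a larger tractable hypothesis that misses none.

### 1.1. The hypothesis and the research questions

MDM and RUM both satisfy *regularity*, the basic expression of substitution between products. The class of all regular models is therefore an obvious candidate. Ruan et al. define the data consistent with this class through an extension to all assortments. For nested and laminar collections, they prove that it suffices to check regularity between observed assortments.

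For other collections the unobserved assortments impose further restrictions. This raises two questions. Is there any tractable regular hypothesis that contains RUM? And how difficult are the restrictions that regularity alone places on data?

### 1.2. Contributions

**A barrier for all regular hypotheses.** It is NP-hard to distinguish data generated by two equally frequent rankings from data that no regular model generates (Theorem 1). Every hypothesis between these extremes is therefore hard to verify. Unless P = NP, the failure of MDM to contain RUM is a necessary price of its tractability.

**The exact complexity of regularity.** Pairwise choice data can encode linear programs with exponentially many variables (Theorem 2). As a result, verifying regularity is EXP-complete, and no polynomial-time test exists even if P = NP (Theorem 3). Any characterization by linear inequalities in the data needs doubly exponentially many of them (Theorem 4).

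**Prediction and estimation.** Under regularity, sales in a new assortment are EXP-hard to estimate even when the data determine them uniquely (Corollary 1). Allowing inverse polynomial error in the data lowers the complexity of verification only to PSPACE (Theorem 5).

| Hypothesis | Verifying consistency | Source |
|---|---|---|
| MDM | Polynomial time | Ruan et al. (2022) |
| RUM | NP-complete | Known, see Section 2.1 |
| Any regular hypothesis allowing two types | NP-hard | Theorem 1 |
| All regular models | EXP-complete | Theorem 3 |

Section 2 reviews earlier work and describes the model. Section 3 proves the general barrier. Section 4 treats regularity itself, and Section 5 treats prediction and estimation. Sections 6 and 7 discuss limitations and conclude. The remaining proofs are in the electronic companion (EC).

## 2. Related literature and a description of the regular model

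### 2.1. On characterizing and testing choice models

Regularity goes back to Block and Marschak (1960). When all assortments are observed it can be checked directly, and RUM is characterized by the theorem of Falmagne (1978). When only pairs are observed, RUM data form the linear ordering polytope (Grötschel et al. 1985). Consistency with RUM is in NP by Carathéodory's theorem, and it is NP-hard. Jagabathula and Rusmevichientong (2019) study this hardness, and Chang et al. (2026) give recent algorithms. Farias et al. (2013) develop worst-case prediction under RUM. Polynomial-time tests exist for additive perturbed utility (Fudenberg et al. 2015) and for the MDM of Natarajan et al. (2009), the latter due to Ruan et al. (2022).

Less is known about regularity with incomplete data. It implies the triangle inequalities of Marschak (1960), and Sprumont (2022) studies how these relate to regular extensions of pairwise data. De Clippel and Rozen (2021) stress that a theory must be tested through its extension to unobserved menus, and they obtain NP-hardness for some deterministic theories. To our knowledge, the complexity of regular extension has not been determined, and earlier hardness results concern one hypothesis at a time.

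### 2.2. The regular model

Let $\mathcal N=\{1,\dots,n\}$ be the set of products, and write $S+j$ for $S\cup\{j\}$. A *choice model* $y$ assigns a probability distribution $y(\cdot,S)$ on $S$ to each nonempty $S\subseteq\mathcal N$. It is *regular* if
$$y(i,S)\ge y(i,T)\qquad\text{whenever } i\in S\subseteq T. \tag{1}$$

*Data* $p_{\mathcal S}$ consist of one distribution for each assortment in a collection $\mathcal S$. A model *generates* the data if it agrees with them on $\mathcal S$. A *hypothesis* specifies a set of models for each $n$, and data are *consistent* with it if one of its models generates them.

We write $\mathcal P_{\rm reg}(\mathcal S)$ for the data consistent with regularity and $\mathcal S_2$ for the collection of all pairs. In computational statements, the input lists the products and the rational probabilities.

The next lemma shows how pairs give lower bounds in larger assortments.

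**Lemma 1.** *If $y$ is regular, $i\in S\subseteq R$ and $\kappa\notin R$, then*
$$y(i,S)\ge y(i,\{i,\kappa\})-\sum_{j\in R\setminus\{i\}}y(j,\{j,\kappa\}).$$

*Proof.* We have $y(i,S)\ge y(i,R+\kappa)=1-y(\kappa,R+\kappa)-\sum_{j\in R\setminus\{i\}}y(j,R+\kappa)$. Apply (1) to each subtracted term, using the pairs $\{i,\kappa\}$ and $\{j,\kappa\}$. ∎

For example, take products $a_1,a_2,a_3,b_1,b_2,b_3$. Suppose that $b_j$ always beats $a_l$ for $l\ne j$, and that $a_j$ beats $b_j$ half the time. No observed assortment contains another. Yet Lemma 1 gives each $a_j$ probability at least $1/2$ in $\{a_1,a_2,a_3\}$, so no regular extension exists. This is the classical fence configuration from the study of the linear ordering polytope.

### 2.3. Related techniques

We use several known ideas. Linear programs can evaluate circuits (Dobkin et al. 1979), and succinct descriptions raise complexity by an exponential (Papadimitriou and Yannakakis 1986). The classes EXP and PSPACE arise in a similar way for no-signaling proof systems (Kalai et al. 2014, Ito 2010), and our PSPACE upper bound follows Ito's argument. Theorem 4 uses the sawtooth approximation of a parabola (Yarotsky 2017) and the face-counting bound of Goemans (2015). The new ingredients are the counting argument in Theorem 1 and the embedding in Theorem 2.

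## 3. A barrier for regular hypotheses and its implications

A *two-type model* is a RUM that puts probability $1/2$ on each of two rankings.

**Theorem 1 (Two customer types force hardness).** *Let $\mathcal C$ be any hypothesis that consists of regular models and contains all two-type models. The following problems are NP-hard, even if all observed assortments are pairs and all probabilities lie in $\{0,\frac12,1\}$.*

*a) Deciding whether given data are consistent with $\mathcal C$.*

*b) Given data consistent with $\mathcal C$, an unobserved pair $A$ and $i\in A$, deciding whether the infimum of $y(i,A)$ over the models in $\mathcal C$ that generate the data is $0$ or $1$.*

The theorem places no other condition on $\mathcal C$. It covers mixtures of two or more MDMs, the closure of latent class logit with two or more classes, and every regular relaxation of RUM. The number two is best possible unless P = NP. Indeed, MDM is regular and tractable, and it contains every single ranking, as one sees by giving the utilities disjoint supports.

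The proof shows that regularity, summed over exponentially many unobserved assortments, performs a complete case analysis.

*Proof.* It is NP-hard to decide whether a 3-uniform hypergraph $H$ on $\{1,\dots,r\}$ has a *proper* coloring, meaning a 2-coloring with no monochromatic edge (Lovász 1973). We construct data and an unobserved pair $\{f,g_0\}$ with three properties.

1. Some two-type model generates the data and has $y(g_0,\{f,g_0\})=1$.
2. If $H$ has a proper coloring, some two-type model generates the data and has $y(g_0,\{f,g_0\})=0$.
3. Otherwise, every regular model that generates the data has $y(g_0,\{f,g_0\})=1$.

These give b). Adding the observation that $f$ is always chosen from $\{f,g_0\}$ gives a). We first allow observed triples and remove them at the end.

*The products.* There is a product $f$. For $k=1,\dots,r$ there are products $x_k^0,x_k^1$ of *level* $k$, and there is a product $g$ of level $r+1$. Each of these products $e$ of level $k$ has copies $e_0,\dots,e_{k-1}$, where $e_{k-1}$ is $e$ itself. It also has auxiliary products $e_j^0,e_j^1$ for $1\le j<k$. Finally, each combination of an edge and a color $c\in\{0,1\}$ has its own two products $t_1,t_2$.

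*The data.* Write $u\prec v$ for the observation that $v$ is always chosen from $\{u,v\}$. Write $u\prec_x v$ for the observation that $v$ and $x$ each have probability $1/2$ in $\{u,v,x\}$. The observations are as follows.

- For each $e=x_k^c$, the pair $\{f,e_0\}$ is split evenly.
- For each $e$ of level $k\le r+1$, each $1\le j<k$ and each $c$,
$$e_j^c\prec e_{j-1},\qquad e_j^{1-c}\prec x_j^c,\qquad e_j\prec_{x_j^c}e_j^c. \tag{2}$$
- For each edge $\{i,j,k\}$ and each $c$,
$$f\prec_{x_i^c}t_1,\qquad t_1\prec_{x_j^c}t_2,\qquad t_2\prec_{x_k^c}g. \tag{3}$$

*Properties 1 and 2.* Take a coloring $\alpha\in\{0,1\}^r$ and a sign $\sigma=\pm1$, where $\alpha$ must be proper if $\sigma=-1$. Put $h_k=r+2-k$ and $\epsilon=1/(4r)$. Define utilities $U(f)=0$ and $U(g)=\sigma$. Let $U(x_k^c)=-h_k$ if $\alpha_k=c$ and $U(x_k^c)=h_k$ otherwise, and call $x_k^c$ *low* or *high* accordingly. For $e$ of level $k$, let
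$$U(e_j)=U(e)+2(k-1-j)\epsilon,\qquad
U(e_j^c)=\begin{cases}U(e_j)+\epsilon&\text{if }\alpha_j=c,\\ -(r+2)&\text{otherwise.}\end{cases}$$
For each instance of (3), choose $U(t_1),U(t_2)\in(-2,2)$ so that each of the three inequalities $U(f)<U(t_1)<U(t_2)<U(g)$ holds whenever the corresponding $x$ is low. If $\sigma=1$, all three can be met. If $\sigma=-1$, properness means that at most two are required, and any two can be met.

Consider two customers, one defined by $(\alpha,\sigma)$ and one by $(1-\alpha,\sigma)$, with ties broken arbitrarily. Each $x_k^c$ is high for exactly one of them. Since $U(e_0)$ has the sign of $U(e)$, the observed pairs $\{f,e_0\}$ are split evenly. Both customers satisfy the first two relations in (2). In each observed triple $u\prec_x v$, a customer chooses $x$ if it is high and $v$ if it is low. The two customers therefore generate the data, and both prefer $g_0$ to $f$ exactly when $\sigma=1$.

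*Property 3.* Let $y$ be any regular model that generates the data. For a binary string $\beta$ of length $j$, let $A_\beta=\{f,x_1^{\beta_1},\dots,x_j^{\beta_j}\}$. Fix $e$ of level $k$, an index $1\le j<k$, and $A=A_\beta$ with $\beta$ of length $j-1$. We claim that
$$y(e_{j-1},A+e_{j-1})\ \ge\ \sum_{c}y(e_j,A+x_j^c+e_j). \tag{4}$$

Let $A'=A+e_j^0+e_j^1$. By (2), both $e_j^0$ and $e_j^1$ have probability zero in $A'+e_{j-1}$. Hence
$$y(e_{j-1},A+e_{j-1})\ge 1-\sum_{i\in A}y(i,A'+e_{j-1})\ge 1-\sum_{i\in A}y(i,A')=\sum_c y(e_j^c,A').$$
Again by (2), both $e_j$ and $e_j^{1-c}$ have probability zero in $A'+x_j^c+e_j$. Hence
$$y(e_j^c,A')\ge 1-\sum_{i\in A+x_j^c}y(i,A'+x_j^c+e_j)\ge y(e_j,A+x_j^c+e_j).$$
These two displays prove (4).

Now apply (4) for $j=1,\dots,k-1$ in turn. This gives
$$\sum_{\beta\in\{0,1\}^{k-1}}y(e,A_\beta+e)\le y(e_0,\{f,e_0\}). \tag{5}$$
The right side is $1/2$ for $e=x_k^0$ and for $e=x_k^1$. Each string of length $k$ has $2^{r-k}$ extensions to length $r$, so regularity yields
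$$\sum_{\beta\in\{0,1\}^r}y(x_k^{\beta_k},A_\beta+g)\le 2^{r-k}.$$
Add the normalization equations of the $2^r$ assortments $A_\beta+g$, and use (5) for $e=g$. We obtain
$$\sum_{\beta\in\{0,1\}^r}y(f,A_\beta+g)\ \ge\ 2^r-\sum_{k=1}^r2^{r-k}-y(g_0,\{f,g_0\})\ =\ 1-y(g_0,\{f,g_0\}). \tag{6}$$

Suppose $\beta$ gives color $c$ to all of an edge $\{i,j,k\}$, and let $R=\{g,x_i^c,x_j^c,x_k^c\}$. By (3), the products of $R$ have total probability one in $R+f+t_1+t_2$. By regularity they also have total probability one in $R+f$. Thus $y(f,A_\beta+g)\le y(f,R+f)=0$. If $H$ has no proper coloring, the left side of (6) vanishes, which proves Property 3.

*Removing the triples.* Replace each observation $u\prec_x v$ by observations involving two new products $\kappa,\kappa'$. Require $u\prec\kappa$, $x\prec\kappa$, $u\prec\kappa'$ and $v\prec\kappa'$, and split $\{v,\kappa\}$ and $\{x,\kappa'\}$ evenly. By Lemma 1, every regular model generating these pairs satisfies $u\prec_x v$, so Property 3 persists.

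In each of the two rankings, insert $\kappa$ immediately above the better of $u,x$, and insert $\kappa'$ immediately above the better of $u,v$. The rankings then generate the new pairs, so Properties 1 and 2 persist. ∎

## 4. The exact complexity of regularity

### 4.1. A universality theorem for pairwise data

A *triple system* of size $s$ is specified by a Boolean circuit with $3m$ inputs and $s$ wires, counting inputs and binary gates. It has a variable $\xi_u\in[0,1]$ for each *name* $u\in\{0,1\}^m$. It has an equation
$$\xi_u+\xi_v+\xi_w=1$$
for each triple $(u,v,w)$ accepted by the circuit, with repeated names allowed. It also always includes $\xi_0=0$ and the equations $\xi_u+\xi_{\bar u}+\xi_0=1$. Here $0$ is the all-zero name, and $\bar u$ is $u$ with its first bit flipped.

In analogy with the limit of rationality of Jagabathula and Rusmevichientong (2019), define the *limit of regularity* by
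$$\mathcal L(p_{\mathcal S})=\min\{\|p_{\mathcal S}-x\|_\infty: x\in\mathcal P_{\rm reg}(\mathcal S)\}.$$

**Theorem 2 (Universality).** *Given a triple system of size $s$ and names $v_1,\dots,v_d$, one can compute in polynomial time integers $n=O(s+d)$ and $W=O(n^2)$, with $n\ge s$, and an injective affine map $t\mapsto p(t)$ from $[0,1]^d$ to data on all pairs of $n$ products, such that the following hold.*

*a) $p(t)\in\mathcal P_{\rm reg}(\mathcal S_2)$ if and only if the system has a solution with $\xi_{v_i}=t_i$ for all $i$.*

*b) If $\mathcal L(p(t))\le\eta$, some $\xi$ with entries in $[0,1]$ satisfies all the equations in a) up to error $O(n^4\eta)$.*

*c) For each name $u$ one can compute in polynomial time an unobserved assortment $A$, a product $i\in A$ and an integer $c$ with this property: for every regular $y$ generating $p(t)$, some solution has $\xi_u=Wy(i,A)-c$.*

*When $d=0$, all probabilities in the data are multiples of $1/(2W)$.*

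The proof is in Section EC.1. Most products in the construction act as switches whose presence in an assortment spells out names. The pairwise data fix their market shares. The remaining demand, of size $1/W$, is divided among six signal products, and this division stores the values of the variables.

### 4.2. On tractability and characterizations

**Theorem 3 (Verifying regularity).** *Deciding whether $p_{\mathcal S}\in\mathcal P_{\rm reg}(\mathcal S)$ is EXP-complete. This holds even when $\mathcal S=\mathcal S_2$ and the probabilities have a common denominator of size $O(n^2)$. These instances can be decided in time $2^{O(n)}$, and for some $c>0$ they cannot be decided in time $O(2^{cn})$.*

Passing from RUM to the weaker hypothesis of regularity thus makes verification strictly harder, unless NP = EXP. The next result gives an unconditional geometric separation. We use the coordinates $y(i,\{i,j\})$ for $i<j$.

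**Theorem 4 (Characterizing regularity).**

*a) The polytope $\mathcal P_{\rm reg}(\mathcal S_2)$ has $2^{2^{\Theta(n)}}$ facets.*

*b) The smallest linear system with auxiliary variables that projects onto it has $2^{\Theta(n)}$ inequalities.*

*c) In any description of it by a Boolean combination of polynomial inequalities in the data, the degrees sum to $2^{2^{\Omega(n)}}$.*

By comparison, the RUM polytope on pairs has $n!$ vertices in dimension $\binom n2$, and hence only $2^{O(n^3\log n)}$ facets. Part b) says that writing out (1) for all assortments is optimal up to the constant in the exponent. Theorems 3 and 4 are proved in Section EC.2.

## 5. Prediction for new assortments and the limit of regularity

Theorem 1 b) rules out informative worst-case predictions in polynomial time unless P = NP. Under regularity alone, prediction is intractable unconditionally, even when the prediction interval is a single point.

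**Corollary 1.** *Fix $\gamma>0$. Suppose we are given consistent data on $\mathcal S_2$, an assortment $A$ and $i\in A$ such that $y(i,A)$ is the same in all regular models generating the data. Computing this value to within $n^{-\gamma}$ is EXP-hard.*

Observed probabilities carry sampling error, so one may only want to know whether they are close to regular. This problem has a different exact complexity.

**Theorem 5 (Estimating the limit).**

*a) Given $p_{\mathcal S}$, a rational $\theta\in[0,1]$ and a positive integer $\rho$ in unary, one can distinguish $\mathcal L(p_{\mathcal S})\le\theta$ from $\mathcal L(p_{\mathcal S})\ge\theta+1/\rho$ in polynomial space.*

*b) For every fixed $\gamma>0$, distinguishing $\mathcal L(p_{\mathcal S})=0$ from $\mathcal L(p_{\mathcal S})\ge n^{-\gamma}$ is PSPACE-hard, even when $\mathcal S=\mathcal S_2$.*

Both results are proved in Section EC.3.

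## 6. Limitations

These are worst-case results. They leave room for efficient methods on structured collections, such as the nested and laminar collections of Ruan et al. (2022). Theorem 1 relies on exact data, because (6) adds exponentially many inequalities. We do not know whether it survives inverse polynomial error. We also leave open the complexity of estimating the limit to a fixed constant accuracy.

Regularity is imposed on every alternative, including an outside option if there is one. The verification results persist if an outside option $0$ must belong to every assortment. To see this, add it to each observed assortment with probability zero. A regular model for the original data extends by never choosing $0$ when something else is offered. Conversely, a regular model for the new data gives the regular model $y(i,S+0)+y(0,S+0)/|S|$ for the original data.

## 7. Conclusions

Unless P = NP, a choice hypothesis with an efficient exact test must either admit violations of regularity or exclude some markets with only two customer types. MDM takes the second route. Admitting all regular behavior does not restore tractability, since its implications for pairwise data are as hard as any exponential-time computation.

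# E-companion

## EC.1. Proof of Theorem 2

We first show that pairwise data can impose regularity on a chosen family of assortments and on no others. We then choose a family that encodes the triple system.

### EC.1.1. Regularity on a restricted family

A *frame* consists of a finite set $V$, a set $E\subset V$ of six *signal products*, a partition of $V\setminus E$ into at least two *groups*, and a set of pairs in $V$ called *conflicts*. A set $A\subseteq V$ is *admissible* if it meets $E$, meets every group, and contains no conflict. An *anchor* is a triple $(e,A,\theta)$ with $A$ admissible, $e\in A\cap E$ and $\theta\in[0,1]$.

Given a frame and a list of anchors, a *$\delta$-rule* is a family of real numbers $q(e,A)$, for admissible $A$ and $e\in A\cap E$, such that:

- $q(e,A)\ge-\delta$ and $\left|\sum_e q(e,A)-1\right|\le\delta$;
- $q(e,A)\ge q(e,A')$ whenever $A\subseteq A'$ are admissible;
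- $q(e,A)\ge\theta-\delta$ for every anchor $(e,A,\theta)$.

**Lemma EC.1.** *From a frame with anchors one can construct in polynomial time data $p$ on all pairs of $n$ products, and an integer $W=O(n^2)$. Here $n\ge|V|$, and $n$ is linear in the total number of elements, conflicts and anchors. The data depend affinely and injectively on the anchor values, and the following hold.*

*a) If a $0$-rule exists, then $p\in\mathcal P_{\rm reg}(\mathcal S_2)$.*

*b) If a regular $y$ is within $\eta$ of $p$ on every pair, then $q(e,A)=Wy(e,\hat A)-\mu_e$ is a $\delta$-rule with $\delta=n^2W\eta$. The assortments $\hat A$ and the integers $\mu_e$ are defined below.*

*Proof.* Let $\deg x$ be the number of conflicts containing $x$, and put
$$B=6+2\max_x\deg x,\qquad \mu_x=B+2\deg x.$$
Let $\mathcal H$ consist of the conflicts, with weights $w_h=2$, and the singletons of $V$, with weights $w_h=B$. Introduce a *filler* product $z_h$ for each $h\in\mathcal H$, and one more product $o$. Let $\mathcal N_0$ consist of $V$, the fillers and $o$. For $A\subseteq V$, put $\hat A=A\cup(\mathcal N_0\setminus V)$.

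Order $\mathcal N_0\setminus E$ with $o$ first, then $V\setminus E$, then the fillers. Set
$$W=1+6\cdot(\text{number of groups})+\sum_{h\in\mathcal H}w_h .$$
The *mass* of a product is $W$ times its choice probability.

*Step 1: a regular model on $\mathcal N_0$.* Suppose $q$ is a $0$-rule. For nonempty $S\subseteq\mathcal N_0$, put $A=S\cap V$ and distribute the mass $W$ as follows.

- (M1) Each weight $w_h$ is split equally over $h\cap S$. If this set is empty, the weight goes to $z_h$ when $z_h\in S$ and is left over otherwise.
- (M2) Each group gives mass $6$ to its first member in $S$. If there is none, this mass is left over.
- (M3) One unit remains. If $A$ contains a conflict, the unit is split equally among the products that lie in a conflict contained in $A$. If $A$ is admissible, it is split according to $q(\cdot,A)$. Otherwise it is left over.
- (M4) The leftover mass is split equally over $S\cap E$. If this set is empty, it goes to the first product of $S$.

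Add a product $j$ to $S$, and let $A'=(S+j)\cap V$. A product $i\in S$ cannot gain under (M1) or (M2). It cannot gain under (M4), since neither the leftover mass nor its share of that mass can increase. Under (M3) it gains at most one unit, and it can gain only in two cases.

In the first case, $i$ lies in a conflict contained in $A'$ but in none contained in $A$. Then $\{i,j\}$ is a conflict, and $i$ loses one unit under (M1).

In the second case, $i\in E$, the set $A'$ is admissible, and $A$ is not. Then $A$ misses a group that contains $j$. The leftover mass falls by at least $6$, and $i$ had at least a sixth of it. So $i$ loses at least one unit under (M4).

The model is therefore regular. For admissible $A$, nothing is left over in $\hat A$. The mass from (M1) and (M2) in $\hat A$, which we call the *base mass*, totals $W-1$ and is as follows:

- $\mu_x+6$ for the first member $x$ of each group in $A$;
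- $\mu_x$ for every other $x\in A$;
- $w_h$ for $z_h$ if $h\cap A=\emptyset$;
- zero for the other fillers and for $o$.

*Step 2: probes.* A *probe* is a new product $\kappa$ associated with a triple $(i,R,c)$, where $i\in R\subseteq\mathcal N_0$. Let $R_x$ be $\mathcal N_0$ without the products that conflict with $x$. We introduce probes for the following triples:

- $(x,R_x,\mu_x)$ for each $x\in V$;
- $(x,R'_x,\mu_x+6)$ for each $x\in V\setminus E$, where $R'_x$ is $R_x$ without the earlier members of the group of $x$;
- $(z_h,\mathcal N_0\setminus h,w_h)$ for each $h\in\mathcal H$;
- $(e,\hat A,\mu_e+\theta)$ for each anchor $(e,A,\theta)$.

Let $\phi_i=B$ for $i\in V$ and $\phi_i=0$ for fillers. For each probe we have $\mathcal N_0\setminus R\subseteq V$ and $\phi_i\le c\le\phi_i+B$. In the model of Step 1, the product $i$ has mass at least $c$ in $R$. Also, every product of $V$ has mass at least $B$ whenever it is offered.

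We extend the model to assortments that contain probes. If two or more probes are present, they share all the mass equally. If the assortment is $S+\kappa$, where $S\subseteq\mathcal N_0$ and $\kappa$ has triple $(i,R,c)$, the masses are as follows.

- If $i\in S$, then $i$ receives $c$ when $S\subseteq R$ and $\phi_i$ otherwise.
- If $S\not\subseteq R$, the first element of $S\setminus R$ in a fixed order of $V$ receives $B$.
- The probe $\kappa$ receives the rest.

Each product of $S$ receives no more than it does in $S$, and its mass does not increase as $S$ grows. The total given to $S$ is
$$\phi_i\mathbf 1\{i\in S\}+(c-\phi_i)\mathbf 1\{i\in S\subseteq R\}+B\,\mathbf 1\{S\not\subseteq R\}.$$
This is nondecreasing in $S$ and at most $2B\le W/2$. Thus the mass of $\kappa$ is nonincreasing in $S$, and it does not rise when a second probe is added. The extended model is regular.

*Step 3: the data.* Let $p$ be given by the above formulas on pairs. No pair is admissible, so $p$ does not depend on $q$ and is defined even when no $0$-rule exists. Each anchor value enters only the pair formed by its signal product and its probe. Steps 1 and 2 prove a).

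*Step 4: proof of b).* Let $A$ be admissible. Each product $i\in\hat A\setminus E$ lies in a pair within $\hat A$ on which $p$ gives it exactly its base mass:

- pair the first member of a group in $A$ with $o$;
- pair any other member of that group with the first one;
- pair $z_h$ with an element of $h\cap A$, or with $o$ if there is none;
- pair $o$ with a signal product.

By regularity, $Wy(i,\hat A)$ exceeds the base mass by at most $W\eta$.

Each product $i$ with positive base mass $c$ in $\hat A$ has a probe $(i,R,c)$ with $\hat A\subseteq R$. On pairs with that probe, $p$ gives mass $c$ to $i$ and mass zero to the other members of $R$. Lemma 1 yields $Wy(i,\hat A)\ge c-nW\eta$. The same argument applies to the probes of the anchors.

These bounds give the first and third conditions of a $\delta$-rule, because the base masses total $W-1$. The second condition is the regularity of $y$. ∎

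### EC.1.2. Encoding a triple system

Close the list of equations of the system under permutations of each triple. Let $E=\{a_1,a_2,a_3,b_1,b_2,b_3\}$ and $P_j=\{a_j,b_j\}$, with indices modulo 3. We use two *modes*, each of which fixes the winner of certain pairs.

- Mode I fixes $b_j$ over $a_l$ for all $l\ne j$.
- Mode II fixes $a_{j+1}$ over $b_j$ for all $j$.

A mode $\tau$ and an equation $(u_1,u_2,u_3)$ define a *listed labeling* of the fifteen pairs in $E$. The pair $P_j$ has label $u_j$. Each pair fixed by $\tau$ has label $\tau$. Every other pair has label $(\tau,u_1,u_2,u_3)$. A listed labeling determines its mode and equation, since $\{a_1,a_2\}$ is never fixed.

Encode the label of each pair in its own *register* of $3m+2$ bits. A circuit $\Gamma$ with $O(s)$ wires, which we may take to have at least $s$ wires, reads the registers and accepts exactly the listed labelings.

*The frame.* For each wire $\omega$ of $\Gamma$, create a group of two *switches* $\{\omega^0,\omega^1\}$. Declare the following sets *forbidden*:

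- $P\cup\{\omega^0,\omega^1\}$, for each pair $P\subset E$ and each bit $\omega$ of its register;
- $T\cup X$, for each triple $T\subset E$, where $X$ is the two switches of a wire, or the switches of an incorrect row in a gate's truth table, or the single switch that gives the output the value $0$.

For each forbidden set $F$, create a group of *guards* $\{g_{F,x}:x\in F\}$, and make each $\{g_{F,x},x\}$ a conflict. The frame has $O(s)$ elements and conflicts.

Call a set $D$ of signal products and switches *legal* if it meets $E$, meets every wire group, and contains no forbidden set. Deleting the guards from an admissible set leaves a legal set. Conversely, if $D$ is legal then $D^*=D\cup\{g_{F,x}:x\notin D\}$ is admissible.

A legal set whose signal part is a pair $P$ spells exactly one label $\ell$ in the register of $P$. It is contained in the legal set $D_{P,\ell}$, which consists of $P$, the switches spelling $\ell$, and both switches of every other wire. A legal set with three or more signal products has exactly one switch per wire, and these switches describe the evaluation of $\Gamma$ on a listed labeling.

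*The anchors.* If mode $\tau$ fixes $e$ as the winner of $P$, include the anchor $(e,D^*_{P,\tau},1)$. For each $j$ and each $(u,\theta)$ among $(0,0),(v_1,t_1),\dots,(v_d,t_d)$, include $(a_j,D^*_{P_j,u},\theta)$ and $(b_j,D^*_{P_j,u},1-\theta)$.

**Lemma EC.2.** *a) If the system has a solution with $\xi_{v_i}=t_i$ for all $i$, then a $0$-rule exists.*

*b) If $q$ is a $\delta$-rule, then $\xi_u=q(a_1,D^*_{P_1,u})$ satisfies all these equations and the bounds $0\le\xi_u\le1$ up to error $O(\delta)$.*

*Proof.* a) For a listed labeling with equation $(u_1,u_2,u_3)$, draw $J\in\{1,2,3\}$ with probability $\xi_{u_J}$. Rank $E$ from best to worst as follows:
$$\text{Mode I: }\ b_{J+1},\,b_{J+2},\,a_J,\,b_J,\,a_{J+1},\,a_{J+2};\qquad
\text{Mode II: }\ a_J,\,b_{J+2},\,a_{J+2},\,b_{J+1},\,a_{J+1},\,b_J .$$
This RUM respects the pairs fixed by its mode. It ranks $a_j$ above $b_j$ exactly when $J=j$, which has probability $\xi_{u_j}$. The label of every other pair identifies the whole labeling. Hence two listed labelings that give a pair the same label also give it the same choice probabilities.

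Let $A$ be admissible, with signal part $T$.

- If $|T|=1$, the rule is forced.
- If $|T|=2$, use the probabilities just associated with the label in the register of $T$. Use an even split if no listed labeling gives $T$ that label.
- If $|T|\ge3$, use the choice probabilities on $T$ of the RUM of the labeling that $A$ spells.

Now let $A\subseteq A'$ be admissible. The required inequality is immediate if $A$ has one signal product. If both sets have two, they spell the same label and the rule is unchanged. If $A'$ has at least three, both sets have the same switches. Both distributions then come from one RUM, which is regular. The anchors hold by construction.

b) Write $\approx$, $\lesssim$ and $\gtrsim$ for relations that hold up to an absolute constant times $\delta$. If admissible sets $A\subseteq A'$ have the same signal part, the differences $q(e,A)-q(e,A')$ are nonnegative and sum to at most $2\delta$. Hence $q(e,A)\approx q(e,A')$.

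For legal $D\subseteq D'$, let $A$ consist of $D$ and the guards of $D'^*$. Then $A$ is admissible and lies in both $D^*$ and $D'^*$. It follows that
$$q(e,D^*)\gtrsim q(e,D'^*),\qquad\text{with }\approx\text{ if }D\cap E=D'\cap E. \tag{7}$$

Put $\xi^j_u=q(a_j,D^*_{P_j,u})$. Fix a listed labeling with equation $(u_1,u_2,u_3)$, and let $X$ be the switches of its evaluation. For nonempty $T\subseteq E$, put $Q(e,T)=q(e,(T\cup X)^*)$. By (7), $Q$ is a regular model on $E$ up to errors $O(\delta)$, and $Q(a_j,P_j)\approx\xi^j_{u_j}$. By (7) and the anchors, the loser of each fixed pair has probability $\approx0$ in that pair.

In Mode I, consider the set $\{a_1,a_2,a_3,b_j\}$. Each $a_l$ with $l\ne j$ has probability $\lesssim0$ there, and $b_j$ has probability $\lesssim1-\xi^j_{u_j}$. So $a_j$ has probability $\gtrsim\xi^j_{u_j}$ there, and hence also in $\{a_1,a_2,a_3\}$. Summing over $j$ gives $\sum_j\xi^j_{u_j}\lesssim1$.

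In Mode II, we have $Q(b_j,E)\lesssim0$ and $Q(a_j,E)\lesssim\xi^j_{u_j}$ for all $j$. This gives the reverse inequality. Thus every equation of the system satisfies
$$\xi^1_{u_1}+\xi^2_{u_2}+\xi^3_{u_3}\approx1. \tag{8}$$

The anchors give $\xi^j_0\approx0$ and $\xi^j_{v_i}\approx t_i$. Applying (8) to the permutations of $(u,\bar u,0)$ gives $\xi^j_u+\xi^l_{\bar u}\approx1$ for all $j\ne l$. Therefore $\xi^1_u\approx\xi^2_u\approx\xi^3_u$, and (8) gives the equations for $\xi=\xi^1$. The bounds follow from the definition of a $\delta$-rule. ∎

*Proof of Theorem 2.* Apply Lemma EC.1 to this frame. Parts a) of the two lemmas show that a solution yields a regular extension. Parts b) give Theorem 2 b) after truncating $\xi$ to $[0,1]$, since $n^2W=O(n^4)$.

The case $\eta=0$ gives the other direction of Theorem 2 a). It also gives c), with $i=a_1$, $A=\widehat{D^*_{P_1,u}}$ and $c=\mu_{a_1}$. When $d=0$, the anchor values are integers, so every mass on a pair is a multiple of $1/2$. ∎

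## EC.2. Proofs of Theorems 3 and 4

Triple systems contain the constants $0$ and $1$ and the complement $1-x$ of each variable. With fresh slack variables $\lambda,\lambda',\lambda''$, they express the following relations on $[0,1]$:

- $x+x'=z$, as $x+x'+(1-z)=1$;
- $z=x/2$, as $z+z=x$;
- $x\le z$, as $x+\lambda=z$;
- $z=x\wedge x'$ for Boolean $x,x'$, as $z+\lambda=x$, $z+\lambda'=x'$ and $x+\lambda'+\lambda''=1$.

If the equations hold up to error $\delta$, the first three relations hold up to error $O(\delta)$.

We also use *padding*, which adds a product that is never chosen against an existing one. A regular model extends by giving the new product probability zero whenever anything else is offered. Conversely, a regular model restricts to the original products. Padding therefore preserves consistency and predictions on the original products, and it does not decrease $\mathcal L$.

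### EC.2.1. Proof of Theorem 3

The definition of $\mathcal P_{\rm reg}(\mathcal S)$ is a linear program with $2^{O(n)}$ variables and constraints. This gives the upper bounds.

For the lower bounds, fix a one-tape Turing machine that runs in time $2^{O(k)}$ on inputs of length $k$. Encode each cell of its computation table by a constant number of bits, with one designated bit in the last row giving the answer. Each cell is computed from at most three cells of the previous row by a fixed circuit of AND and NOT gates.

Translate these gates into equations as above, and fix the first row. A variable is named by a row, a column and an index from a set of constant size. To recognize the equations, a circuit compares and increments $O(k)$-bit counters and looks up a bit of the input. The system therefore has size $O(k)$. It has a solution, and in every solution the designated variable $\xi_{\rm out}$ equals the machine's answer.

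Add the equation $\xi_{\rm out}=1$ and apply Theorem 2 with $d=0$. In polynomial time we obtain data on $n=O(k)$ products that are consistent exactly when the machine accepts. Every language in EXP reduces, by lengthening its inputs, to one decidable in time $2^{O(k)}$. This proves EXP-hardness.

By the time hierarchy theorem, some language is decidable in time $2^{O(k)}$ but not in time $O(2^k)$. If its reduction has $n\le Ck$, then consistency cannot be decided in time $O(2^{n/C})$. ∎

### EC.2.2. Proof of Theorem 4

Let $K=2^\ell$, and consider variables $x_k,z_k\in[0,1]$ with $z_0=0$ and
$$\frac{x_{k-1}}2\le x_k,\qquad \frac{x_{k-1}}2\le1-x_k,\qquad z_k=\frac{x_{k-1}}4+\frac{z_{k-1}}4\qquad(1\le k\le K).$$
These relations form a triple system of size $O(\ell)$. Let $F_k(x)$ be the largest value of $z_k$ allowed by the first $k$ stages when $x_k=x$. Then $F_0=0$ and
$$F_k(x)=\max\Big\{\tfrac14\big(x'+F_{k-1}(x')\big):\ 0\le x'\le2\min(x,1-x)\Big\}.$$

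We claim that $F_k$ is continuous and piecewise linear with $2^k$ distinct slopes, all in $(-1,1)$. If this holds for $k-1$, the objective is increasing, so the maximum is at $x'=2\min(x,1-x)$. Each slope $\sigma$ of $F_{k-1}$ then produces the two slopes $\pm(1+\sigma)/2$, which proves the claim.

The feasible pairs $(x_K,z_K)$ thus form a polygon with at least $2^K$ edges. By Theorem 2 with $d=2$, this polygon equals $\{t\in[0,1]^2:p(t)\in\mathcal P_{\rm reg}(\mathcal S_2)\}$ for some $n=O(\ell)$. By padding, the same holds for every larger $n$. The polytope therefore has at least $2^K-4=2^{2^{\Omega(n)}}$ facets.

A polyhedron defined by $M$ inequalities and any number of equations has at most $2^M$ nonempty faces. Distinct faces of a projection have distinct faces as preimages. Hence every linear system projecting onto our polytope has $M\ge2^{\Omega(n)}$. The defining system needs only $M\le n^22^n$ inequalities. This proves a) and b).

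For c), the polytope is full-dimensional because it contains the linear ordering polytope. Consider any facet. Suppose that no nonzero polynomial of the description vanishes on its whole hyperplane. Then all these polynomials have constant sign near some point of the facet, which is impossible at a boundary point. So the affine form of each facet divides one of the polynomials, and the degrees sum to at least the number of facets. ∎

## EC.3. Proofs of the results in Section 5

### EC.3.1. Proof of Corollary 1

Use the system of Section EC.2.1 without the equation $\xi_{\rm out}=1$. The resulting data are consistent. By Theorem 2 c), every regular model generating them has $y(i,A)=(c+1)/W$ if the machine accepts, and $y(i,A)=c/W$ otherwise. Pad with polynomially many products until $n^{-\gamma}<1/(2W)$. An estimate within $n^{-\gamma}$ then reveals the answer. ∎

### EC.3.2. Proof of Theorem 5

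a) We use the following result of Young (2001). Given a system $Mx\le b$, $M'x\ge b'$, $x\ge0$ with nonnegative coefficients, a parallel algorithm either correctly reports infeasibility or finds $x\ge0$ with $Mx\le(1+\epsilon)b$ and $M'x\ge b'$. Its work is polynomial in the size of the system and $1/\epsilon$. Its time is polynomial in the logarithm of the size and $1/\epsilon$.

When the system has exponential size and polynomial-time computable entries, and $1/\epsilon$ is polynomial, the outcome can therefore be determined in polynomial space (Borodin 1977, as applied by Ito 2010).

Apply this with $\epsilon=1/(6n^2\rho)$ to nonnegative variables $y(i,S),\bar y(i,S)$ and the constraints
$$y(i,S)+\bar y(i,S)=1,\qquad\sum_{i\in S}y(i,S)=1,\qquad y(i,T)+\bar y(i,S)\le1\quad(i\in S\subsetneq T),$$
together with $\max(p_{i,S}-\theta,0)\le y(i,S)\le p_{i,S}+\theta$ for $S\in\mathcal S$. If the system is infeasible, then $\mathcal L(p_{\mathcal S})>\theta$.

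Otherwise, the approximate solution has $y(i,T)\le y(i,S)+\epsilon$, and its sums lie in $[1,1+\epsilon]$. Normalizing lowers each entry by at most $\epsilon$, so (1) then holds up to $2\epsilon$. The uniform model satisfies (1) with slack at least $1/n^2$ when $S\ne T$. Mixing it in with weight $2n^2\epsilon$ gives an exactly regular model. Hence $\mathcal L(p_{\mathcal S})\le\theta+3\epsilon+2n^2\epsilon<\theta+1/\rho$.

b) By Shamir (1992), every language in PSPACE has a public-coin interactive proof with perfect completeness. Thus each input determines a complete binary tree of polynomial depth $D$ with the following properties. Its levels alternate between maximizing and averaging nodes. Its leaves have values in $\{0,1\}$ that are computable in polynomial time. Its root has value $1$ for inputs in the language and at most $1/2$ for the others.

Introduce a variable for each node. Fix the leaves, require each maximizing node to be at least each of its children, and require each averaging node to equal the mean of its children. Finally, require the root to be at most $1/2$. This is a triple system of polynomial size $s\ge D$. Apply Theorem 2 with $d=0$.

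If the input is not in the language, the true node values give a solution, so $\mathcal L=0$.

If the input is in the language, suppose the equations hold up to error $\delta$. By induction from the leaves, the root variable is at least $1-O(D\delta)$. It is also at most $1/2+O(\delta)$, so $\delta=\Omega(1/D)$. Since $D\le n$, Theorem 2 b) gives $\mathcal L=\Omega(n^{-5})$. Polynomial padding makes this at least $n^{-\gamma}$ for the new number of products. As PSPACE is closed under complement, the result follows. ∎
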